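# Sharp Bounds on the Number of Reasoning Steps in Difference-of-Convex Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DCAReasoner makes a prediction by running the difference-of-convex algorithm (DCA) on a quadratic minus a sum of ReLUs. The run is known to be finite. We ask how long it can be. With $N$ neurons in a fixed dimension $n$, the worst case has exact order $N^n$, so DCA can visit a constant fraction of all activation regions. If the run is confined to a fixed box and stopped at tolerance $\epsilon$, the worst case over all widths is $\Theta(1/\epsilon)$ on the line and $\epsilon^{-2+o(1)}$ in every dimension $n\ge2$. For $n\ge N$, we construct runs with at least $3^{N/4}-2$ steps. This improves the classical lower bound of order $2^{N/3}$ for symmetric threshold networks, although our weight matrices are restricted to be positive definite. Finally, a long run can carry out an exhaustive search, so under the exponential time hypothesis its output cannot be predicted in time $N^{o(n)}$.

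## 1 Introduction

An energy-based reasoner solves a problem by descending an energy landscape, and each descent step counts as one step of reasoning. Tschernutter, Diego-Castro and Kasiński [11] propose a landscape on which these steps have a closed form. Their energy is a quadratic minus a shallow ReLU network with nonnegative output weights, and they minimize it by DCA. They prove finite termination and observe fewer than ten iterations in experiments with eight neurons.

Their theorem leaves a natural question open: *how many steps are finitely many?* Counting activation regions gives one upper bound, and energy descent gives another. Both could be very pessimistic for this architecture. A neuron can push the iterate only along the normal of its own hyperplane, and it acts on an entire half-space. A slow landscape therefore cannot be assembled by placing a separate obstacle in front of each iterate.

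We show that both bounds nevertheless have the correct exponent. The results are:

1. The longest run with $N\ge4n$ neurons in dimension $n$ has between $(N/3n)^n$ and $(eN/n)^n$ steps. The lower bound holds from every starting point in $[-1,1]^n$ (Theorem 1).
2. Inside a fixed box, the worst-case exponent of the inverse stopping tolerance is $1$ for $n=1$ and $2$ for every $n\ge2$ (Theorem 2).
3. For $n\ge N$, there are runs with at least $3^{N/4}-2$ steps (Theorem 3).
4. A single run in dimension $k+3$ solves $k$-SUM (Theorem 4).

## 2 Related Work

**Iteration Complexity of DCA.** Abbaszadehpeivasti, de Klerk and Zamani [1] and Gratton and Toint [6] establish the $\epsilon^{-2}$ complexity of DCA for general DC functions with a given initial energy gap. The slow example in [6] follows the univariate construction of Cartis, Gould and Toint [4] for steepest descent. For our energies, a univariate run with $\epsilon^{-2}$ steps longer than $\epsilon$ must travel a distance of at least $1/\epsilon$. Theorem 2 attains the exponent $2$ in a fixed square and within the architecture of [11].

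**Threshold Networks.** The activation patterns of DCA evolve as a synchronous Hopfield network with a positive semidefinite weight matrix. For general symmetric matrices, the binary counter of Goles and Olivos [5] has a transient of order $2^{N/3}$; see the survey [10]. This is the largest earlier lower bound that we know of. The idea of adding heavy neurons that detect the end of a run and start another comes from that counter. We reverse the run instead of resetting it.

**Long Runs of Local Search.** Nested back-and-forth motion goes back to Klee and Minty [7]. Amenta and Ziegler [2] use it to obtain sharp orders for simplex paths in fixed dimension. For $k$-means, Vattani [12] constructs exponentially long runs, and Roughgarden and Wang [9] show that predicting the output is PSPACE-complete. We know of no earlier superlinear lower bound in $N$ for the iteration of [11] in fixed dimension.

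**Analytic Tools.** The self-similar landscape behind Theorem 2 is modeled on Whitney's function that is nonconstant on an arc of critical points [13]. We control its representation by ridge functions through a weighted Fourier norm, following Barron [3].

## 3 DCA on Sign-Constrained Energies

### 3.1 Normal Form

Assumption 1 of [11] requires all ReLU terms of the energy to have nonpositive coefficients. Fix the problem input, divide the energy by its quadratic coefficient $\rho$, and absorb the output weights into the neurons. Up to a constant, the energy becomes

$$E(x)=\tfrac12\|x\|^2-\langle\xi,x\rangle-\sum_{i=1}^N\max\{p_i(x),0\},\qquad p_i(x)=\langle u_i,x\rangle+\beta_i. \tag{1}$$

Every function of this form is admissible in [11]. The inner loop of DCAReasoner is

$$x^{k+1}=\xi+\sum_{i=1}^N H(p_i(x^k))\,u_i, \tag{2}$$

where $H$ is the indicator of $[0,\infty)$. Neuron $i$ is *active* at $x$ if $p_i(x)\ge0$, and the set of active neurons is the *pattern* of $x$. A *step* is an iteration with $x^{k+1}\ne x^k$.

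Replacing $E(x)$ by $c^2E((x-d)/c)$, with $c>0$, preserves the form (1) up to a constant. We may therefore translate and rescale runs. We may also add coordinates that no neuron uses.

**Definition 1.** Let $T(n,N)$ be the largest number of steps of a run of (2) in $\mathbb R^n$ with at most $N$ neurons. Let $K(n,\epsilon)$ be the largest $K$ for which some run, with any number of neurons, has $x^0,\dots,x^K\in[-1,1]^n$ and $\|x^{k+1}-x^k\|>\epsilon$ for all $k<K$.

Thus $T$ measures exact termination, while $K$ measures the stopping rule used in Algorithm 1 of [11].

### 3.2 Upper Bounds

The following estimates come from the standard descent and counting arguments.

**Lemma 1.** *We have*

$$T(n,N)\le\sum_{j=0}^n\binom Nj,\qquad K(n,\epsilon)\le\frac{4n}{\epsilon^2},\qquad K(1,\epsilon)\le\frac2\epsilon.$$

The proof is in Appendix A.1. □

## 4 Energies with Long Runs

### 4.1 Fixed Dimension

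Our first construction works like a train of gears. Each coordinate moves back and forth. Whenever it reaches an end of its range, the next coordinate moves by one position and sends it back.

Fix an integer $m\ge2$ and put

$$A_j=(21m)^{(j-1)/2},\qquad t_j=x_j/A_j,\qquad \xi_j=6A_j\qquad(1\le j\le n).$$

There are $n$ *levels* with $2m$ neurons each. Level $1$ has the pre-activations

$$7\left(t_1-7i+\tfrac72\right),\qquad 1\le i\le2m. \tag{3}$$

Level $j\ge2$ consists of pairs of neurons $a_{jq},b_{jq}$ for $1\le q\le m$. With

$$\delta_q=(-1)^{q-1},\qquad r=t_j-14q+7,\qquad z=\delta_q(t_{j-1}-7m),$$

their pre-activations are

$$p_{a_{jq}}=6A_{j-1}^2(7mr+z),\qquad p_{b_{jq}}=18A_{j-1}^2(14mr-z). \tag{4}$$

The two neurons have different roles. Neuron $a_{jq}$ detects that the level below has reached an end. Since it pushes along its own normal, it can only drive that level further outward. However, it also switches $b_{jq}$, which reverses the motion.

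**Lemma 2.** *For the energy given by (3) and (4), the run starting at $\xi$ has the following properties.*

1. *It makes at least $2m^n$ steps, each of length at least $7$.*
2. *Every iterate satisfies $|t_j|\le20m$ and $|p_{b_{jq}}|\ge18$ for all $j$ and $q$.*
3. *The active $b$-neurons of level $j$ always form an initial segment $b_{j1},\dots,b_{jq_j}$, and every tuple $(q_2,\dots,q_n)\in\{1,\dots,m-1\}^{n-1}$ occurs.*

The proof is in Appendix A.2. □

The random initialization used in [11] does not avoid this run.

**Theorem 1.** *For $n\ge1$ and $m\ge2$, there is an energy (1) with $2mn$ neurons on which DCA makes at least $2m^n$ steps from every $x^0\in[-1,1]^n$. All iterates lie in $[-1,5]^n$, and every step has length at least $0.7\,m^{-1}(21m)^{-(n-1)/2}$. Consequently, for $N\ge4n$,*

$$\left(\frac N{3n}\right)^n\le2\left\lfloor\frac N{2n}\right\rfloor^n\le T(n,N)\le\left(\frac{eN}n\right)^n.$$

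*In particular, $T(n,N)=\Theta(N^n)$ for every fixed $n$.*

The proof is in Appendix A.3. □

### 4.2 The Stopping Tolerance

To determine the exponent of $K$, we reuse two coordinates at many scales. We first build a smooth landscape and then transfer it to (1).

For $G\in C_c^\infty(\mathbb R^2)$, write $G(x)=\int\widehat G(\zeta)e^{i\langle\zeta,x\rangle}d\zeta$ and set

$$\|G\|_*=\int(1+\|\zeta\|)^2\,|\widehat G(\zeta)|\,d\zeta.$$

Let $S=[-1,1]^2$, and call $\mathbb R\times\{0\}$ *the axis*.

**Definition 2.** Let $0<\tau\le1/2$. A *delay of speed $\tau$* is a real function $G\in C_c^\infty(\operatorname{int}S)$ with $\|G\|_*\le1/2$ and the following property. Every orbit of

$$x\mapsto x+\tau e_1-\nabla G(x) \tag{5}$$

that starts on the axis to the left of $S$ enters $S$, and first leaves it by landing on the axis to the right of $S$. The delay has *type* $(K,\epsilon)$ if every such orbit has at least $K$ points in $S$ and all its steps have length at least $\epsilon$.

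**Lemma 3.** *There is an absolute constant $C$ with the following property. For every integer $M\ge4$, there is a $\tau>0$ such that delays of speed $\tau$ and type*

$$\left(M^{2L},\ \tfrac\tau2\,(CM\log^2M)^{-L}\right)$$

*exist for all integers $L\ge0$.*

The proof is in Appendix A.4. □

The bound on $\|G\|_*$, which is uniform in $L$, is what allows us to respect the sign constraint.

**Lemma 4.** *If $G$ is real and $\|G\|_*\le1$, then on every compact set the map (5) is a uniform limit of maps of the form (2).*

The proof is in Appendix A.5. □

**Theorem 2.** *As $\epsilon\to0$, we have $K(1,\epsilon)=\Theta(1/\epsilon)$, and $K(n,\epsilon)=\epsilon^{-2+o(1)}$ for every fixed $n\ge2$.*

*Proof.* Lemma 1 gives the upper bounds. The lower bound for $n=1$ follows by rescaling the run of Theorem 1. It remains to treat $n=2$.

Fix $M$, put $\Lambda=CM\log^2M$, and take a delay from Lemma 3. Follow one of its orbits for $M^{2L}$ steps from its first point in $S$. Every step of (5) has length at most $\tau+\|G\|_*\le1$, so this segment lies in $[-2,2]^2$.

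The map (5) is Lipschitz. By Lemma 4, runs of (2) therefore approximate this finite segment arbitrarily well. Choose such a run with these iterates in $[-3,3]^2$ and these steps longer than $\tau\Lambda^{-L}/3$. Rescaling gives

$$K(2,\epsilon)\ge M^{2L}\qquad\text{whenever }\epsilon\le\tau\Lambda^{-L}/9.$$

Taking the largest admissible $L$ yields

$$\liminf_{\epsilon\to0}\frac{\log K(2,\epsilon)}{\log(1/\epsilon)}\ge\frac{2\log M}{\log(CM\log^2M)}.$$

The right-hand side tends to $2$ as $M\to\infty$. □

### 4.3 High Dimension

Most experiments in [11] have more output coordinates than neurons. In this regime, the Gram matrix $Q=(\langle u_i,u_j\rangle)$ can be any positive semidefinite matrix. For $\xi=0$, the patterns $s\in\{0,1\}^N$ evolve by

$$s\mapsto H(Qs+\beta), \tag{6}$$

with $H$ applied entrywise.

**Theorem 3.** *For $n\ge N$,*

$$3^{\lceil N/4\rceil}-2\le T(n,N)\le2^N.$$

*The lower bound is attained by a network (6) with a positive definite weight matrix.*

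The proof is in Appendix A.6. □

The base is $3^{1/4}\approx1.316$, compared with $2^{1/3}\approx1.260$ in [5].

### 4.4 Predicting the Output

By part 3 of Lemma 2, the gears enumerate a product set. Three more neurons turn this enumeration into a search. In the $k$-SUM problem, one is given $k$ lists of $\ell$ integers and must decide whether some choice of one integer from each list has sum zero.

**Theorem 4.** *From a $k$-SUM instance, one can construct in polynomial time a rational energy (1) in dimension $k+3$ with $O(k\ell)$ neurons, together with a starting point, such that the last coordinate of the final iterate determines the answer.*

The proof is in Appendix A.7. □

Pătraşcu and Williams [8] show that an $\ell^{o(k)}$-time algorithm for $k$-SUM on numbers with $O(k\log\ell)$ bits would refute the exponential time hypothesis. Under that hypothesis, the final iterate therefore cannot be computed in time $N^{o(n)}$ times a polynomial in the input length.

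## 5 Numerical Examples

The following values are obtained from the formulas, in exact arithmetic.

**A Complete Run.** For $n=m=2$, the energy of Lemma 2 has eight neurons. Its iterates $(t_1,t_2)$ are

$$\begin{aligned}
&(6,6),\ (13,6),\ (20,6),\ (27,6),\ (34,6),\ (40,8),\\
&(22,20),\ (15,20),\ (8,20),\ (1,20),\ (-6,20),\ (-12,22),\\
&(6,34),\ (13,34),\ (20,34),\ (27,34),\ (34,34).
\end{aligned}$$

The points $(40,8)$ and $(-12,22)$ are the outward pushes that precede the two reversals.

**The Tolerance of DCAReasoner.** Take $n=3$ and $m=57$ in Theorem 1. Every step is longer than $10^{-5}$, the tolerance used in [11]. With 342 neurons and three outputs, the inner loop then needs at least 370,386 iterations from every start in $[-1,1]^3$. The experiments in [11] allow at most 30.

## 6 Conclusion

The sign constraint in DCAReasoner makes each iteration cheap, but it improves neither of the two general worst-case exponents. In fixed dimension, exact termination can require as many steps as there are activation regions, up to a constant. With a stopping tolerance, the quadratic exponent appears already in a planar square.

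**Limitations.** These are worst-case statements about the architecture, and we do not claim that training produces such energies. Theorem 2 uses a chosen starting point and unrestricted width, and it leaves a subpolynomial factor undetermined. We have not determined the leading constant of $T(n,N)$ for fixed $n\ge2$. For $n\ge N$, the exponential base remains between $3^{1/4}$ and $2$.

## A Mathematical Appendix

### A.1 Proof of Lemma 1

The function $h(x)=\frac12\|x\|^2-E(x)$ is convex, and $x^{k+1}\in\partial h(x^k)$. Hence, for every $x$,

$$E(x)\le E(x^k)+\tfrac12\|x-x^{k+1}\|^2-\tfrac12\|x^k-x^{k+1}\|^2. \tag{7}$$

Taking $x=x^{k+1}$ shows that every step lowers the energy by at least half its squared length.

In a run with $T$ steps, the points $x^1,\dots,x^T$ are therefore distinct, so $x^0,\dots,x^{T-1}$ have distinct patterns. After a sufficiently small increase of all biases, these points lie in distinct open regions of an arrangement of at most $N$ hyperplanes. There are at most $\sum_{j\le n}\binom Nj$ such regions.

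Next, apply (7) with $k=K-1$ and $x=x^0$, and combine it with the descent bounds for the earlier steps. This gives

$$\sum_{k=0}^{K-1}\|x^{k+1}-x^k\|^2\le\|x^K-x^0\|^2,$$

and hence $K(n,\epsilon)\le4n/\epsilon^2$.

For $n=1$, the map (2) is nondecreasing. Its orbits are monotone, which proves the last bound.

### A.2 Proof of Lemma 2

**States.** A neuron of level $1$ has weight vector $7e_1$. Differentiating (4) and using $A_j^2=21mA_{j-1}^2$ gives

$$u_{a_{jq}}=2A_je_j+6\delta_qA_{j-1}e_{j-1},\qquad u_{b_{jq}}=12A_je_j-18\delta_qA_{j-1}e_{j-1}. \tag{8}$$

The point that (2) produces from a pattern therefore satisfies $t_j=P_j+d_j$. Here the *position* $P_j$ is the contribution of level $j$. The *drift* $d_j$ is $6$ plus the contribution of level $j+1$, and $d_n=6$.

We consider patterns in which the active neurons of level $1$ are the first $i$, for some $0\le i\le2m$, so that $P_1=7i$. Each level $j\ge2$ is in one of the following states.

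| State | Active neurons | $P_j$ | $d_{j-1}$ |
|---|---|---|---|
| rest $q$, for $0\le q\le m$ | pairs $1,\dots,q$ | $14q$ | $6(-1)^q$ |
| up $q$, for $1\le q\le m$ | pairs $1,\dots,q-1$ and $a_{jq}$ | $14q-12$ | $12\delta_q$ |
| down $q$, for $1\le q\le m$ | pairs $1,\dots,q-1$ and $b_{jq}$ | $14q-2$ | $-12\delta_q$ |

Call level $j$ *blocked* if $P_j=14m$ and $d_j>0$, or if $P_j=0$ and $d_j<0$. Call such a pattern *valid* if:

- every level in an up state has drift $6$;
- every level in a down state has drift $-6$;
- the level immediately below any up or down state is blocked.

The empty pattern is valid and produces the starting point $\xi$.

**Signs.** In a valid pattern, an unblocked level has drift $\pm6$ and satisfies $|t_j-7m|<7m$. A blocked level satisfies

$$7m<|t_j-7m|\le7m+12<14m,$$

and $t_j-7m$ has the sign of its drift. In particular, $|z|<14m$ in (4).

All $t_j$ are integers, and they are even for $j\ge2$. Thus $r$ is odd. It follows that $p_{b_{jq}}$ has the sign of $r$ and absolute value at least $18$. The pre-activation $p_{a_{jq}}$ also has the sign of $r$, with one exception: it has the opposite sign exactly when $|r|=1$, level $j-1$ is blocked, and $rz<0$.

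**Updates.** These signs determine the next pattern.

(a) A blocked level does not change. For $j=1$, this follows from (3). For $j\ge2$, either all pairs have $r\ge13$ or all have $r\le-13$.

(b) If level $1$ is unblocked, then $t_1=7i\pm6$. By (3), $i$ changes by one in the direction of the drift.

(c) Suppose that level $j\ge2$ is unblocked and at rest.

- At rest $q-1$ with drift $6$, pair $q$ has $r=-1$, and $d_{j-1}=6\delta_q$. The level enters up $q$ if level $j-1$ is blocked, and otherwise does not change.
- At rest $q$ with drift $-6$, pair $q$ has $r=1$, and $d_{j-1}=-6\delta_q$. The level enters down $q$ if level $j-1$ is blocked, and otherwise does not change.

(d) In up $q$, pair $q$ has $r=1$ and $z>0$, so the next state is rest $q$. In down $q$, it has $r=-1$ and $z<0$, so the next state is rest $q-1$.

In (c) and (d), all other pairs have $|r|\ge13$ and keep their activations.

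To see that validity is preserved, suppose that level $j$ enters an up or down state. It was unblocked, so level $j+1$, if present, was at rest and does not change. Hence $d_j$ is unchanged and has the required value. Level $j-1$ was blocked and keeps its position, while its drift doubles. It therefore remains blocked.

All patterns of the run are thus valid. This proves part 2 and the first assertion of part 3.

**Counting.** A *move* of level $j\ge2$ is a passage between adjacent rest states. A *traversal* is a passage between the positions $0$ and $14m$. It takes $m$ moves, or $2m$ updates at level $1$.

Every level travels only in the direction of its drift. The sign of $d_{j-1}$ changes exactly when level $j$ completes a move. At that moment, level $j-1$ is at the end toward which its old drift pointed.

By Lemma 1, the run reaches a fixed pattern. Rules (b)–(d), applied from level $1$ upward, show that all levels are then blocked. Initially, all positions are $0$ and all drifts are positive. The number $c_j$ of traversals of level $j$ therefore satisfies

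$$c_n=1,\qquad c_{j-1}=mc_j+1.$$

Level $1$ changes $2mc_1\ge2m^n$ times.

Whenever the pattern changes, the highest level that changes keeps its drift. Its coordinate moves by $7$ if $j=1$, and by at least $2A_j>7$ otherwise. This proves part 1.

Finally, level $n$ rests at every $q\in\{1,\dots,m-1\}$. Whenever a level rests at such a $q$, the level below makes a full traversal during that rest. Downward induction shows that every tuple in part 3 occurs.

### A.3 Proof of Theorem 1

Use the energy of Lemma 2 and put $R=20mA_n$. All pre-activations in (3) and (4) are negative at the origin.

Let $x\in[-2R,-R]^n$. Since $A_j>6A_{j-1}$, equation (8) gives

$$\langle u_{a_{jq}},x\rangle\le R(-2A_j+12A_{j-1})<0,\qquad \langle u_{b_{jq}},x\rangle\le R(-12A_j+36A_{j-1})<0.$$

The same sign holds at level $1$. Thus no neuron is active at $x$, and the next iterate is $\xi$. This first step has length at least $R\ge7$. By Lemma 2, the rest of the run lies in $[-R,R]^n$.

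The map $x\mapsto2x/R+3\cdot\mathbf 1$ sends the starting cube to $[-1,1]^n$ and the rest of the run into $[1,5]^n$. All step lengths become at least $14/R=0.7/(mA_n)$.

For the bounds on $T$, take $m=\lfloor N/2n\rfloor$. If $N\ge4n$, then $m\ge2$ and $m\ge N/3n$. The upper bound follows from Lemma 1 and $\sum_{j\le n}\binom Nj\le(eN/n)^n$.

### A.4 Proof of Lemma 3

We construct one delay whose map is a translation on $M^2$ small squares. We then insert a smaller delay into each of these squares.

**The Curve.** Let

$$Z=\left\{\left(\tfrac{i}{2M},\tfrac{j}{2M}\right):1\le i,j\le M\right\}.$$

Choose a smooth embedded curve $\Gamma:\mathbb R\to\mathbb R^2$, parametrized by arclength, as follows. For $|x_1|\ge3/4$, it follows the axis from left to right. In between, it stays in $[-3/4,3/4]^2$. It traverses each row $[-1/8,5/8]\times\{j/(2M)\}$ from left to right and returns halfway between consecutive rows. After the last row, it descends to the axis on the right.

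With turns rounded at scale $1/M$, its length in $S$ is $O(M)$, and it has a tubular neighborhood of radius $\Omega(1/M)$. Fix a sufficiently large absolute constant $C_1\ge24$ and put $\lambda=C_1M$. Then the length in $S$ is at most $\lambda$, and the tube of radius $2/\lambda$ is embedded.

The squares $S_c=c+S/\lambda$, for $c\in Z$, lie in this tube. The curve meets each of them exactly in its horizontal midline.

**The Cost of Copies.** For $G\in C_c^\infty(\operatorname{int}S)$, define

$$\mathcal RG(x)=\lambda^{-2}\sum_{c\in Z}G(\lambda(x-c)).$$

We claim that, for an absolute constant $C_2\ge1$,

$$\|\mathcal RG\|_*\le C_2(\log M)^2\,\|G\|_*. \tag{9}$$

Put $w(\zeta)=(1+\|\zeta\|)^2$ and $D(\zeta)=\sum_{c\in Z}e^{-i\langle\zeta,\lambda c\rangle}$. Since $\lambda^{-2}w(\lambda\zeta)\le w(\zeta)$, we have $\|\mathcal RG\|_*\le\int w\,|\widehat G|\,|D|$.

Fix $\chi\in C_c^\infty(\mathbb R^2)$ with $\chi=1$ on $S$. Then $\widehat G=\widehat G*\widehat\chi$. As $w$ is submultiplicative,

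$$\|\mathcal RG\|_*\le\|G\|_*\ \sup_\eta\int w(\zeta)\,|\widehat\chi(\zeta)|\,|D(\zeta+\eta)|\,d\zeta.$$

The spacing of $\lambda Z$ is the constant $C_1/2$. Thus $D$ is a product of two Dirichlet kernels with $M$ terms and a fixed period. The integral of $|D|$ over any unit square is $O(\log^2M)$. Summing over unit squares and using the rapid decay of $\widehat\chi$ proves (9).

Set $\kappa=1/(2C_2\log^2M)<1$.

**One Delay.** From now on, $\tau$ is sufficiently small in terms of $M$. Fix a smooth function $g_0$ along $\Gamma$ with values in $[\kappa/\lambda,1]$. Let it equal $\kappa/\lambda$ where $|x_1|\le0.8$ and $1$ where $|x_1|\ge0.9$. Fix also a smooth $\psi\ge0$ of integral $1$, supported where $0.8<x_1<0.9$. For $\gamma\in[0,3]$, put

$$g=g_0+\gamma\psi,\qquad v(s)=\Gamma(s+\tau g(s))-\Gamma(s).$$

Consider $\int\langle v,\Gamma'\rangle\,ds$ over the arc with $|x_1|\le0.9$. The part with $|x_1|\le0.8$ has absolute value at most $\tau$. On the two remaining segments, $v=\tau g\,e_1$, so they contribute $\gamma\tau$ plus a number in $[0,0.2\tau]$. We can therefore choose $\gamma\in[0,3]$ so that the integral equals $1.8\tau$.

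With this choice, there is a function $f(s)$ with $f'=-\langle v,\Gamma'\rangle$ that equals $-\tau x_1$ on both rays $|x_1|\ge0.9$.

Let $\nu$ be the unit normal of $\Gamma$. Let $\theta$ be a smooth cutoff, supported in $(-2,2)$ and equal to $1$ on $[-3/2,3/2]$. At a point $x=\Gamma(s)+r\nu(s)$ of the tube, define

$$\Phi_\tau(x)=\theta(\lambda r)\bigl(f(s)-r\langle v(s),\nu(s)\rangle+\tau x_1\bigr).$$

Put $\Phi_\tau=0$ outside the tube. Then $\Phi_\tau\in C_c^\infty(\operatorname{int}S)$, and it has three properties.

(i) On the curve, $\tau e_1-\nabla\Phi_\tau=v$. Hence (5) with $G=\Phi_\tau$ maps $\Gamma(s)$ to $\Gamma(s+\tau g(s))$. For small $\tau$, this step has length at least $\kappa\tau/(2\lambda)$.

(ii) On every square $S_c$, we have $\tau e_1-\nabla\Phi_\tau=(\kappa\tau/\lambda)e_1$. Indeed, the curve is straight there, $g$ is constant, and the cutoff equals $1$.

(iii) We have $\|\Phi_\tau\|_*\le B_M\tau$, where $B_M$ does not depend on $\tau$. To see this, use

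$$v(s)/\tau=g(s)\int_0^1\Gamma'(s+t\tau g(s))\,dt.$$

It shows that each derivative of $\Phi_\tau/\tau$ is bounded uniformly in $\tau$. Since the support is contained in $S$, integration by parts bounds the weighted Fourier integral.

Choose $\tau_M\le\min\{1/2,1/(4B_M)\}$ so that (i)–(iii) and $\tau g\le0.05$ hold for all $0<\tau\le\tau_M$.

**Recursion.** For $0<\tau\le\tau_M$, define

$$G_{0,\tau}=0,\qquad G_{L,\tau}=\Phi_\tau+\mathcal RG_{L-1,\kappa\tau}.$$

By (9), (iii) and the choice of $\kappa$, induction gives $\|G_{L,\tau}\|_*\le2B_M\tau\le1/2$.

We show by induction on $L$ that $G_{L,\tau}$ is a delay of speed $\tau$ and type

$$\left(M^{2L},\ \tfrac\tau2(\kappa/\lambda)^L\right).$$

The case $L=0$ is immediate.

For $L\ge1$, an orbit arriving along the axis follows $\Gamma$ as in (i) while it is outside the squares $S_c$. Its arclength steps along the rows equal $\kappa\tau/\lambda$, so it cannot skip a square.

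In $S_c$, use the coordinate $y=\lambda(x-c)$. By (ii), the iteration becomes

$$y\mapsto y+\kappa\tau e_1-\nabla G_{L-1,\kappa\tau}(y).$$

The same formula describes the approach along the row. By induction, the orbit has at least $M^{2(L-1)}$ points in $S_c$. In the original coordinates, its steps there have length at least

$$\frac1\lambda\cdot\frac{\kappa\tau}2\left(\frac\kappa\lambda\right)^{L-1}=\frac\tau2\left(\frac\kappa\lambda\right)^L.$$

It leaves $S_c$ at a point $y=(y_1,0)$ with $1<y_1\le2$. This point lies on $\Gamma$, before the next square.

The orbit therefore passes through all $M^2$ squares and then leaves $S$ along the axis. This completes the induction. Since $\lambda/\kappa=2C_1C_2M\log^2M$, the lemma follows.

### A.5 Proof of Lemma 4

Write $\widehat G=|\widehat G|e^{i\vartheta}$. The matrix $B=\int\zeta\zeta^\top|\widehat G(\zeta)|\,d\zeta$ satisfies $0\preceq B\preceq I$. Since $G$ is real, the map (5) equals

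$$\tau e_1+(I-B)x+\int\zeta\Bigl(\langle\zeta,x\rangle+\sin\bigl(\langle\zeta,x\rangle+\vartheta(\zeta)\bigr)\Bigr)|\widehat G(\zeta)|\,d\zeta.$$

Each integrand has the form $\zeta\,\varphi(\langle\zeta,x\rangle)$ with $\varphi$ continuous and nondecreasing. By diagonalization, $(I-B)x$ is a sum of two fields of the same form.

On a compact set, the integral converges absolutely in the uniform norm. It can therefore be approximated uniformly by finite sums of such fields. On a compact interval, each $\varphi$ can in turn be approximated uniformly by a constant plus finitely many terms $cH(t-b)$ with $c>0$.

The field $c\zeta H(\langle\zeta,x\rangle-b)$ is the contribution to (2) of the neuron with $u=c\zeta$ and $\beta=-cb$. All constant terms are absorbed into $\xi$.

### A.6 Proof of Theorem 3

The upper bound is Lemma 1.

Call $(Q,\beta)$ a *sweep of length $T$* if $Q$ is positive definite and the orbit of $\mathbf 0$ under (6) has the following properties. It first reaches $\mathbf 1$ at time $T$, it stays there, and no entry of $Qs+\beta$ vanishes along it. A single neuron with $Q=\beta=1$ is a sweep of length $1$.

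Given a sweep of length $T$ with $N$ neurons, put $\bar\beta=-\beta-Q\mathbf 1$. Then

$$Q(\mathbf 1-s)+\bar\beta=-(Qs+\beta).$$

With bias $\bar\beta$, the network therefore runs from $\mathbf 1$ to the fixed pattern $\mathbf 0$ in exactly $T$ steps.

Define

$$(\beta^0,\dots,\beta^4)=(\beta,\ \beta+\mathbf 1,\ \bar\beta,\ \bar\beta-\mathbf 1,\ \beta).$$

Let $V$ be the matrix with columns $\beta^j-\beta^{j-1}$ for $1\le j\le4$. Add four neurons by setting

$$Q'=\begin{pmatrix}Q&V\\V^\top&A(I+\mathbf 1\mathbf 1^\top)\end{pmatrix},\qquad \beta'=\left(\beta,\ \tfrac12-N,\ -\tfrac A2,\ \tfrac12-2A,\ -\tfrac{5A}2\right).$$

For large $A$, the Schur complement of $Q$ is positive definite, and hence so is $Q'$.

Write $(s,k)$ for the pattern in which the old neurons have state $s$ and exactly the first $k$ new neurons are active. In this pattern, the old neurons experience the bias $\beta^k$.

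For large $A$, a new neuron $j$ has positive pre-activation if $j\le k$, and negative pre-activation if $j\ge k+2$. For $j=k+1$, there are three cases.

- If $j=1$, the pre-activation is $\sum_i s_i-N+\frac12$. It is positive exactly when $s=\mathbf 1$.
- If $j=3$, the pre-activation is $\frac12-\sum_i s_i$. It is positive exactly when $s=\mathbf 0$.
- If $j=2$ or $j=4$, the pre-activation is $A/2$ plus a term independent of $A$, and is positive.

The new orbit is therefore

$$(\mathbf 0,0)\xrightarrow{T}(\mathbf 1,0)\to(\mathbf 1,1)\to(\mathbf 1,2)\xrightarrow{T}(\mathbf 0,2)\to(\mathbf 0,3)\to(\mathbf 0,4)\xrightarrow{T}(\mathbf 1,4).$$

No pre-activation vanishes, and the last pattern is fixed. This is a sweep of length $3T+4$.

After $L$ repetitions, we have $4L+1$ neurons and length $3^{L+1}-2$. Factor the final matrix as $U^\top U$, take the columns of $U$ as weight vectors, and put $\xi=x^0=0$. Since $U$ is invertible, distinct patterns give distinct iterates of (2). Choosing $L=\lceil N/4\rceil-1$ proves the theorem.

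### A.7 Proof of Theorem 4

Choose $m=21\mu^2$ with $\mu$ an integer and $\ell<m=O(\ell)$. Take the energy of Lemma 2 with $k+1$ levels. All $A_j$ are then integers.

Assign the lists to the levels $2,\dots,k+1$. Write list $j$ with repetitions as $c_{j0},\dots,c_{jm}$, so that every entry occurs among $c_{j1},\dots,c_{j,m-1}$. Let $B$ be the largest absolute value of an entry, and put

$$\eta=\frac1{kB+1},\qquad\omega=\frac\eta{10}.$$

Add two coordinates $(v,w)$, with $\xi_v=\eta\sum_jc_{j0}$ and $\xi_w=0$. Give neuron $b_{jq}$ the weight $\eta(c_{jq}-c_{j,q-1})$ in coordinate $v$. Finally, add three neurons with pre-activations

$$\omega\left(v+w+\tfrac\eta2\right),\qquad\omega\left(-v+w+\tfrac\eta2\right),\qquad\omega\left(w-\tfrac{3\omega}2\right).$$

Start at $\xi$. All parameters have polynomial bit length.

As long as the old neurons follow the run of Lemma 2, their contributions to $v$ telescope. Each iterate then satisfies

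$$|v-\eta\Sigma|\le\omega,\qquad0\le w\le3\omega,$$

where $\Sigma=\sum_jc_{jq_j}$ is determined by the pattern that produced it. In particular, $|v|\le1$.

The new weights thus change each $p_{b_{jq}}$ by at most $2B\eta\le2$, and they change no other old pre-activation. Since $|p_{b_{jq}}|\ge18$ in the original run, induction shows that the old neurons follow that run throughout. By part 3 of Lemma 2, the values of $\Sigma$ are exactly the sums of one entry from each list.

Because $\Sigma$ is an integer, the first new neuron is active exactly when $\Sigma\ge0$, and the second exactly when $\Sigma\le0$.

If $\Sigma$ never vanishes, exactly one of these two neurons is active at each iterate. The third neuron never becomes active, and the final value of $w$ is $\omega$.

If $\Sigma=0$ at some iterate, the next iterate has $w\ge2\omega$. From then on, the third neuron and at least one of the first two are active, so $w\ge2\omega$ forever. The final value of $w$ therefore decides the instance.
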